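# Scalable games are aggregative games with bilevel structures: A converse theorem and a single-sweep algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibria of aggregative games can be found with short messages. This remains true for the bilevel games of Lu, Zhang and Wang, in which a virtual leader determines the aggregation by minimizing a sum of local functions. We prove a converse. Take any $n$-player game with a bounded, Lipschitz, strongly monotone pseudo-gradient. Suppose that its equilibrium can be approximated deterministically with $b$ bits per link on a path, or on a planar network of bounded degree, wherever the players are placed. Then its marginal costs are close, on the whole action set, to those of a bilevel aggregative game. The leader's decision is a string whose length is polynomial in $b$, $\ln n$, the action dimension and the inverse accuracy. No symmetry and no differentiability of the pseudo-gradient are assumed. In the other direction, a game with such a leader can be solved on any connected graph by one convergecast and one broadcast. Examples show that the leader cannot be replaced by an ordinary sum, and that the converse fails on expanders and for Monte Carlo algorithms.

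## I. Introduction

Distributed Nash equilibrium (NE) seeking comes in two forms. For a general game, each player estimates all actions, and messages grow with the population. For an aggregative game (AG), each player tracks a short summary of the actions. Lu, Zhang and Wang [1] enlarged the second class by letting the summary be
$$\sigma(x)=\arg\min_y\sum_{i=1}^n g_i(x_i,y),\tag{1}$$
and proposed this as a common framework for AGs and distributed optimization. Could a different structure, not yet discovered, also allow short messages? This paper shows that, for deterministic algorithms on paths and planar networks, leaders of the form (1) account for all such games.

### A. Literature review

Algorithms that estimate the full action profile include [2] and the recent quantized method [3]. Algorithms that track a sum include [4], [5]. Aggregations of the form (1) are treated in [1] and, for cooperative agents, in [6]. These works fix a class of problems and design an algorithm for it.

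Communication lower bounds are known for resource allocation [7], smooth and algebraic functions [8], [9], convex optimization [10] and finite games [11]. They show that certain problems are hard, without describing all the easy ones.

The closest structural results come from other fields. Szegedy [12] proved that Boolean functions with constant communication complexity under every partition of the variables are computed by programs over a finite commutative monoid. One-pass streaming algorithms can be turned into mergeable computations [13] or linear sketches [14] under suitable hypotheses. Blais and Yoshida [15] characterized the properties testable from a constant number of random samples. Fally and Ligon [16] related low-rank cross-price derivatives to price aggregators.

Here the algorithm may be interactive, each player has its own approximate output, and the loss must be polynomial, so that the statement stays meaningful when $b$ grows with $n$. We know of no earlier result of this kind.

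### B. Our contributions

(i) We prove that low communication forces a bilevel aggregative structure (Theorem 1). The result is global and holds at every finite accuracy. Its core is that marginal costs can be predicted by polling a few random players. On a path, the number polled is linear in $b$.

(ii) We give a deterministic single-sweep algorithm for every game with a small leader (Theorem 2). Hence short messages, small polls, small leaders and single-sweep solvability are polynomially equivalent (Corollary 2). In particular, repeated rounds of communication save at most a polynomial in the number of bits.

(iii) We show where the equivalence stops (Section V). Sums and strongly convex leaders can be exponentially less concise than general leaders, and neither the network hypothesis nor determinism can be dropped.

The proofs use known tools: pinning [17], [18], Marton's coupling [19], boosting [20] and merge-and-reduce [21]. Austin [22] combines entropy and transportation to approximate measures by mixtures of products. The new step is to splice local pieces of different executions of an algorithm into one valid execution whose input is nearly a product sample.

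### C. Notations

The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For profiles we use the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu_i^Tv_i$ and its norm $\|\cdot\|$. For a random profile, $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$. The restriction of $v$ to a set $B$ of players is $v_B$. Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats. For a measure $\nu$, $\nu(\psi)$ is the integral of $\psi$.

## II. Problem formulation

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and $\Omega=\mathbb B^n$. Player $i$ solves
$$\min_{x_i\in\mathbb B}\ J_i(x_i,x_{-i})-\theta_i^Tx_i ,$$
where $\theta_i\in\mathbb B$ is its private type. The functions $J_i$ are public. This can only help an algorithm, so Theorem 1 also applies when they are private. Write $F_i=\nabla_{x_i}J_i$ and $F=\mathrm{col}(F_i)$.

**Assumption 1.** For some $L\ge1$ and all $x,x'\in\Omega$, $|F_i(x)|\le1$ and $\|F(x)-F(x')\|\le L\|x-x'\|$.

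**Assumption 2.** For some $\mu>0$ and all $x,x'\in\Omega$, $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$.

These imply $\mu\le1$. The unique NE $x^*(\theta)$ is the solution of $\langle F(x^*)-\theta,x-x^*\rangle\ge0$ for all $x\in\Omega$. In particular, $x^*(F(x))=x$.

Let $\mathcal G$ be a connected graph with $n$ vertices. A *placement* is a bijection from its vertices to the players. To cover many algorithms at once, we keep only what passes over the links. The notion resembles a proof labeling scheme [23].

**Definition 1.** A *scheme* for a placement assigns a label length $b_e$ to each link. It also gives each player a set of permitted outputs in $\mathbb B$, possibly empty, that depends only on its type and the labels of its incident links. A *configuration* at $\theta$ consists of labels in $\{0,1\}^{b_e}$ and permitted outputs $u_1,\dots,u_n$.

The scheme has *accuracy* $\epsilon$ if every $\theta\in\Omega$ has a configuration, and every configuration at $\theta$ satisfies $\|u-x^*(\theta)\|\le\epsilon$. Its *width* is $\max_eb_e$.

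**Remark 1.** A deterministic algorithm with a fixed transmission schedule gives a scheme. Label each link by its transcript, and permit a player's final output when its outgoing messages are correct given the incoming ones.

Schemes also cover real-valued iterations, however slowly they converge. Suppose that rest points exist with $q$ bounded real numbers per link, and that all rest points remain accurate under link errors of size $n^{-O(1)}$. Rounding the stationary messages gives a scheme of width $O(q\ln n)$.

**Definition 2.** A *leader* consists of a finite set $Y$, local functions $g_i:\mathbb B\times Y\to[0,1]$, outer costs $\hat J_i(x_i,y)$ and a tolerance $\zeta\in(0,1]$. Let $\Sigma(x)$ be the set of $y\in Y$ that minimize $\frac1n\sum_ig_i(x_i,y)$ to within $\zeta$. The leader has *accuracy* $\epsilon$ if
$$\big\|F(x)-\mathrm{col}\big(\nabla_1\hat J_i(x_i,y)\big)\big\|\le\epsilon\qquad\text{for all }x\in\Omega,\ y\in\Sigma(x).$$
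Its *size* is $\max(\ln|Y|,1/\zeta)$.

**Remark 2.** This is model (1) with a finite decision set and without convexity of the inner level. Consider a game of [1] with $y\in\mathbb R^m$, with $\sigma$ in a fixed ball, and with convexity and derivative bounds independent of $n$. By [1, Proposition 1], a player's influence on $\sigma$ contributes $O(1/n)$ to its marginal cost. Restricting $y$ to an $\epsilon$-net gives a leader of accuracy $O(\epsilon+1/n)$ and size $O(m\ln(1/\epsilon)+\epsilon^{-2})$.

For a distribution $Q$ on $\Omega$, put
$$F_i^Q(a)=\mathbb E_{Z\sim Q}F_i(a,Z_{-i}),\qquad F^Q(x)=\mathrm{col}\big(F_i^Q(x_i)\big).$$
The map $F_i^Q$ is affine in $Q$, bounded by $1$ and $L$-Lipschitz in $a$. It is the gradient of the $\mu$-strongly convex function $\mathbb E_QJ_i(a,Z_{-i})$.

**Definition 3.** Let $I_1,\dots,I_t$ be independent uniform players, and let $W=((I_j,x_{I_j}))_{j\le t}$. A *poll of size $t$* is a rule assigning a distribution $Q_W$ on $\Omega$ to each such list. It has *accuracy* $\epsilon$ on a set of profiles if $\|F(x)-F^{Q_W}(x)\|_{\mathbb E}\le\epsilon$ for every $x$ in the set. Unless stated otherwise, the set is $\Omega$.

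## III. From distributed algorithms to bilevel structures

Fix $\epsilon\in(0,1/2]$, and set
$$\delta=\epsilon/L,\qquad \Lambda=d\ln(3/\delta)>1 .$$
Let $\mathcal X\subset(1-\delta)\mathbb B$ be a $\delta$-net of that ball with $\ln|\mathcal X|\le\Lambda$. Write $[a]$ for a nearest point of $\mathcal X$, so that $|a-[a]|\le2\delta$ on $\mathbb B$. For every $Q$ and $x\in\Omega$,
$$\|F(x)-F^Q(x)\|\le\|F([x])-F^Q([x])\|+4\epsilon.\tag{2}$$

### A. Leader design

Suppose that a poll of size $t$ is given. We construct a leader that performs penalized maximum likelihood estimation over a sparse exponential family.

Let $\mathcal W=\mathcal V\times\mathcal X$. Let $\mathcal N$ be a symmetric $1/2$-net of the unit sphere with at most $2\cdot5^d$ points. A *test* is a function $\psi:\mathcal W\to[-1,1]$ of the form
$$\psi(w)=v^TF_i^{Q_W}(a),\qquad W=(w_1,\dots,w_{j-1},w,w_{j+1},\dots,w_t),\tag{3}$$
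where $v\in\mathcal N$, $(i,a)\in\mathcal W$, the position $j$ and the other entries of $W$ are fixed. The set $\mathcal T$ of tests satisfies $|\mathcal T|\le2\cdot5^dt|\mathcal W|^t$. Put
$$\eta=\frac{\epsilon}{2t},\qquad M=\lceil4\Lambda/\eta^2\rceil+1,\qquad R=\Lambda+\eta M+\frac{\eta^2M}4 .$$
Let $Y$ be the set of lists $y=(\psi^1,\dots,\psi^\ell)$ of tests with $0\le\ell\le M$. For each $y$, define distributions on $\mathcal X$ and on $\mathcal W$ by
$$p_i^y(a)\propto\exp\Big(\frac\eta2\sum_{j\le\ell}\psi^j(i,a)\Big),\qquad \nu^y(i,a)=\frac{p_i^y(a)}n .$$
Let $Q^y$ be the average of $Q_W$ over $W\sim(\nu^y)^{\otimes t}$. The leader is
$$g_i(x_i,y)=\frac1R\Big(-\ln p_i^y([x_i])+\frac{\ell\eta^2}4\Big),\quad \hat J_i(x_i,y)=\mathbb E_{Z\sim Q^y}J_i(x_i,Z_{-i}),\quad \zeta=\frac{\eta^2}{8R}.\tag{4}$$

### B. Approximation results

The following hypothesis says that the network can be cut into small pieces with little traffic between them.

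**Assumption 3.** The vertices of $\mathcal G$ are divided into fixed clusters of at most $r$ vertices. For every placement there is a scheme of accuracy $\epsilon\delta$ in which the links between different clusters have total label length at most $\delta^4n$.

The scheme may depend on the placement, and traffic inside clusters is unrestricted. Set
$$t=r\lceil\Lambda\delta^{-4}\rceil.\tag{5}$$
For a random profile $X\in\mathcal X^n$, write $W_\tau=((I_j,X_{I_j}))_{j\le\tau}$, with the indices independent of $X$. The first lemma is a form of the pinning lemma [17], [18].

**Lemma 1.** For every distribution of $X$, there is $\tau\le t$ such that, for every $k\le r$, the average of
$$\sum_{i\in B}H(X_i\mid W_\tau)-H(X_B\mid W_\tau)$$
over all sets $B$ of $k$ players is at most $k\delta^4$.

*Proof:* See Appendix A.

The next lemma is the main step. After the poll, the other players may be treated as independent.

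**Lemma 2.** Let Assumptions 1–3 hold and $n\ge r/\epsilon^2$. For $X$ and $\tau$ as in Lemma 1, let $p$ be the product of the conditional laws of the $X_i$ given $W_\tau$. Then $\|F(X)-F^p(X)\|_{\mathbb E}\le11\epsilon$.

*Proof:* See Appendix B.

**Lemma 3.** Under Assumptions 1–3, there is a poll of size (5) with accuracy $11\epsilon$ on $\mathcal X^n$.

*Proof:* See Appendix C.

**Lemma 4.** Let Assumptions 1 and 2 hold. If a poll of any size $t\ge1$ has accuracy $\epsilon'$ on $\mathcal X^n$, then the leader (4) has accuracy $\epsilon'+5\epsilon$ and size
$$O\big(t^3\epsilon^{-3}\Lambda(\Lambda+\ln n)\big).\tag{6}$$

*Proof:* See Appendix D.

**Theorem 1.** Under Assumptions 1–3, the game has a poll of size (5) and accuracy $15\epsilon$. It also has a leader of size (6) and accuracy $16\epsilon$, whose outer costs $\hat J_i(\cdot,y)$ are $\mu$-strongly convex. The constant in (6) is absolute.

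**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that every placement on $\mathcal G$ has a scheme of accuracy $\epsilon^2/L$ and width at most $b$, where $b\ge1$. Then the conclusions of Theorem 1 hold with

- $t=O\big(b\Lambda(L/\epsilon)^8\big)$ if $\mathcal G$ is a path;
- $t=O\big(\Delta^2b^2\Lambda(L/\epsilon)^{12}\big)$ if $\mathcal G$ is planar with maximum degree $\Delta$.

*Proof:* See Appendix E for both statements.

**Remark 3.** Corollary 1 is also a general lower bound. If every poll of accuracy $15\epsilon$ has size at least $t^*$, then some placement on a path needs width $\Omega(t^*\delta^8/\Lambda)$ whenever this quantity exceeds a constant. A statistical argument about sampling therefore bounds all deterministic interactive algorithms.

## IV. From bilevel structures to distributed algorithms

### A. Algorithm design

Suppose that the game has a leader of size $c$ and accuracy $\epsilon\le1/2$. Put
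$$\alpha=\mu/L^2,\qquad T=\lceil2(L/\mu)^2\ln(2/\epsilon)\rceil .$$
Player $i$ rounds its type to a point $\tilde\theta_i$ of a public $\epsilon$-net of $\mathbb B$ with at most $(3/\epsilon)^d$ points. Any sequence $y_0,y_1,\dots$ in $Y$ determines the local iteration
$$x_{i,0}=0,\qquad x_{i,k+1}=P_{\mathbb B}\big[x_{i,k}-\alpha\big(\nabla_1\hat J_i(x_{i,k},y_k)-\tilde\theta_i\big)\big].\tag{7}$$
Call $(i,\tilde\theta_i)$ an *item*. For each $k<T$ and each $(y_0,\dots,y_{k-1},y)$, the value $g_i(x_{i,k},y)$ is a public function of the item. Call these functions *scores*. There are $N\le T|Y|^T$ of them. Set
$$s=\big\lceil2\zeta^{-2}(\log_2n)^2\ln(4N)\big\rceil .$$
The algorithm builds one weighted sample that preserves all scores. The root can then simulate every iteration without further communication.

---

**Algorithm 1: Single-sweep equilibrium seeking**

- **Initialization:** Fix a rooted spanning tree. Each player holds its own item at level $0$. An item at level $l$ has weight $2^l$.
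- **Convergecast:** Each player adds the items received from its children. While it holds at least $2s$ items at some level $l$, it replaces $2s$ of them by $s$ items at level $l+1$. The new items are chosen among the old ones, with repetition allowed, so that the mean of each score changes by at most $\zeta/(2\log_2n)$. A nonroot player sends the resulting list to its parent.
- **Leader's decisions:** For $k=0,\dots,T-1$, the root chooses $y_k$ to minimize the weighted sum of $g_i(x_{i,k},y)$ over its items.
- **Broadcast:** The root sends $(y_0,\dots,y_{T-1})$ down the tree. Each player runs (7) and outputs $x_{i,T}$.

---

### B. Convergence results

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the game have a leader of size $c$ and accuracy $\epsilon\le1/2$. On every connected graph, Algorithm 1 is well defined and satisfies $\|x_T-x^*(\theta)\|\le5\epsilon/\mu$ for all $\theta\in\Omega$. Each link carries
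$$O\big(c^3T(\ln n)^3(\ln n+d\ln(3/\epsilon))\big)$$
bits.

**Corollary 2.** Consider any class of games satisfying Assumptions 1 and 2. Call a quantity *small* if it is bounded, over the class and all $\epsilon\in(0,1/2]$, by one polynomial in $\ln n$, $d$, $L$, $1/\mu$ and $1/\epsilon$. The following are equivalent.

1. Every placement on a path has a scheme of accuracy $\epsilon$ and small width.
2. Each game has a poll of accuracy $\epsilon$ and small size.
3. Each game has a leader of accuracy $\epsilon$ and small size.
4. On every connected graph, one deterministic convergecast and one broadcast compute the NE to accuracy $\epsilon$ with a small number of bits per link.

In statement 1, paths may be replaced by any fixed sequence of connected planar graphs of bounded degree.

*Proof:* See Appendix F for both statements.

**Remark 4.** Statement 1 only asks that an equilibrium can be *verified* locally, while statement 4 asks that it be *computed* in one sweep. The equivalence concerns communication. The local computations in Algorithm 1 may take exponential time.

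## V. Examples

All three examples have $d=1$, $L=1$ and $\mu=1/4$. Their costs are $J_i(x)=\int_0^{x_i}F_i(a,x_{-i})\,da$.

**Example 1 (sums and strongly convex leaders do not suffice).** Let $n$ be a power of two, and let $h_1,\dots,h_n\in\{\pm1\}^n$ be an orthonormal basis for $\langle\cdot,\cdot\rangle$. Put $\varphi(z)=\mathrm{sign}(z)\max(|z|-\frac12,0)$ and
$$F(x)=\tfrac14x+\tfrac14\sum_j\varphi(\langle h_j,x\rangle)h_j .$$
At most three terms of the sum are nonzero, so $|F_i|\le1$. In the basis $(h_j)$, the map acts coordinatewise with slopes in $[1/4,1/2]$.

By Hoeffding's inequality, $O(\epsilon^{-2}\ln(n/\epsilon))$ samples estimate all $\langle h_j,x\rangle$ to within $\epsilon$ with probability $1-\epsilon^2$. Returning any profile consistent with these estimates gives a poll of accuracy $O(\epsilon+1/n)$. So the game has a small leader.

Now let $\sigma$ be given by (1) with $y\in\mathbb R^m$ and with differentiable, $1$-strongly convex $g_i(x_i,\cdot)$. This includes ordinary aggregations, through $g_i=\frac12|y-\sigma_i(x_i)|^2$. Suppose that $F_i(x)$ is approximated by $\phi_i(x_i,\sigma(x))$ with error at most $1/40$ in $\|\cdot\|$, where each $\phi_i$ is $K$-Lipschitz in $y$.

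Let $y^\circ$ minimize $\sum_i(g_i(1,y)+g_i(-1,y))$. Put $a_i=\frac12(\nabla_2g_i(1,y^\circ)-\nabla_2g_i(-1,y^\circ))$ and $G=\max_i|a_i|$. For a sign profile $x$, strong convexity gives
$$|\sigma(x)-y^\circ|\le\Big|\frac1n\sum_ix_ia_i\Big| .$$
The right side has mean square at most $G^2/n$ when $x$ is a uniform sign profile. By Parseval's identity, it is also at most $G/\sqrt n$ at some $x=h_j$.

We have $F(h_j)=3h_j/8$, while a uniform sign profile has $F(x)=x/4$ with probability at least $1-2ne^{-n/8}$. Comparing the two on the players with $x_i=h_{j,i}$ gives
$$\frac1{8\sqrt2}-o(1)\le\frac2{40}+\frac{2KG}{\sqrt n}.$$
Thus $KG\ge\sqrt n/60$ for large $n$. If $K$ and the entries of the $a_i$ are bounded, then $m=\Omega(n)$. The general leader has polylogarithmic size at the same accuracy.

**Example 2 (the network hypothesis is needed).** Pair the players, write $i'$ for the partner of $i$, and let $F_i=x_i/2+x_{i'}/4$. For uniform signs, a poll of size $t$ has mean-square error at least $(1-t/n)/16$. So accuracy $1/8$ requires $t\ge3n/4$, and by Corollary 2 there is no small leader.

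On a bounded-degree expander, however, any matching can be routed with congestion $O(\ln n)$ [24]. Partners can exchange their rounded types, which solves the game with $O(\ln n\ln(1/\epsilon))$ bits per link under every placement. The game is also easy on a path when partners are adjacent, so one favorable placement is not enough for Theorem 1.

**Example 3 (determinism is needed).** With the same pairing, let $F_i=x_i/2+h(x)/8$, where $h(x)=\frac1n\sum_jx_jx_{j'}$. The NE is $x_i=P_{\mathbb B}[2\theta_i-h/4]$, where $h$ solves a scalar fixed-point equation with contraction factor $1/2$. A Monte Carlo algorithm can approximate this equation from the types of $\mathrm{poly}(1/\epsilon)$ random pairs, on any graph.

Consider instead uniform signs subject to $x_{j'}=x_j$ for all $j$, or subject to $x_{j'}=-x_j$ for all $j$. These give $h=1$ and $h=-1$. The data $(x_i,W)$ have the same law in both cases unless they contain a full pair. Hence a poll of accuracy $1/16$ needs $t=\Omega(\sqrt n)$, and there is no small leader.

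## VI. Conclusions

For strongly monotone Lipschitz games, the bilevel aggregative structure is necessary as well as sufficient for scalable deterministic NE seeking on paths and bounded-degree planar networks. The necessary structure is approximate, in mean square over the players, and its inner problem need not be convex. Once it is present, one sweep of the network suffices.

The exponents have not been optimized. It remains open whether the width on a path and the poll size agree up to a factor polynomial in $\ln n$, $d$ and $1/\epsilon$, and which games are scalable on expanders.

## VII. Appendix

### A. Proof of Lemma 1

Put $a_\tau=H(X_{I_{\tau+1}}\mid I_{\tau+1},W_\tau)$. The samples are exchangeable and conditioning reduces entropy, so $\Lambda\ge a_0\ge a_1\ge\dots\ge0$. The differences $a_\tau-a_{\tau+r}$, for $\tau=0,r,\dots,t-r$, sum to at most $\Lambda$. By (5), one of them is at most $\delta^4$. Fix this $\tau$.

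The average of $\sum_{i\in B}H(X_i\mid W_\tau)$ over $k$-sets is $ka_\tau$. A uniform $k$-set can be generated by drawing $I_{\tau+1},\dots,I_{\tau+k}$ and adding uniform new players until it has $k$ elements. Hence, by the chain rule, the average of $H(X_B\mid W_\tau)$ is at least
$$\sum_{j=0}^{k-1}a_{\tau+j}\ge ka_{\tau+r}.$$
Subtracting proves the lemma. ∎

### B. Proof of Lemma 2

We use Marton's inequality [19]: if $p$ is a product distribution on $\mathcal X^k$ and $q$ is any distribution on $\mathcal X^k$, they have a coupling with expected Hamming distance at most $\sqrt{k\,\mathrm{KL}(q\|p)/2}$.

Write $W=W_\tau$, and let $p_i$ be the law of $X_i$ given $W$. Draw a uniform placement $\pi$, independent of $(X,W)$. We identify each cluster with the set $B$ of players placed in it. Each such set is uniform among sets of its size.

For every placement and every $x\in\mathcal X^n$, fix a configuration at the type profile $F(x)$. Its output $u(x)$ satisfies
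$$\|u(x)-x\|\le\epsilon\delta,\tag{8}$$
because $x^*(F(x))=x$. Let $S$ be the labels of all links between clusters in the configuration chosen for $X$. Let $S_B$ be the labels of the links leaving $B$.

*Step 1: resampling.* Given $(\pi,W,S)$, draw independently for each cluster a full profile $X^B$ from the law of $X$ given $(\pi,W,S_B)$. Then, for each cluster,
$$(\pi,W,X^B)\ \text{ has the same law as }\ (\pi,W,X).\tag{9}$$
Define profiles $Z$, $V$ and $U$ cluster by cluster:
$$Z_B=X^B_B,\qquad V_B=F_B(X^B),\qquad U_B=u_B(X^B).$$

*Step 2: splicing.* Keep the labels $S$ between clusters. Inside $B$, use the labels of the configuration chosen for $X^B$. That configuration has labels $S_B$ on the links leaving $B$. Every player in $B$ therefore sees the same type and incident labels as it does there. So we have a configuration at the type profile $V$ with output $U$.

Put $\xi=x^*(V)$. Then $\|U-\xi\|\le\epsilon\delta$. Applying (9) to each cluster and summing gives $\|U-Z\|_{\mathbb E}=\|u(X)-X\|_{\mathbb E}$. By (8),
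$$\|Z-\xi\|_{\mathbb E}\le2\epsilon\delta .$$
If $|\xi_i|<1$, the equilibrium condition gives $F_i(\xi)=V_i$. Otherwise $|\xi_i-Z_i|\ge\delta$, since $Z_i\in(1-\delta)\mathbb B$. In both cases, $|F_i(\xi)-V_i|\le2|\xi_i-Z_i|/\delta$. Hence
$$\|F(Z)-V\|_{\mathbb E}\le(L+2/\delta)\,2\epsilon\delta\le5\epsilon.\tag{10}$$

*Step 3: coupling to a product.* Let $D_B$ be the relative entropy of the law of $X_B$ given $(\pi,W,S_B)$ with respect to $p_B=\prod_{i\in B}p_i$. For a fixed placement,
$$\mathbb ED_B=\sum_{i\in B}H(X_i\mid W)-H(X_B\mid W,S_B)\le\sum_{i\in B}H(X_i\mid W)-H(X_B\mid W)+H(S_B).$$
Each link between clusters occurs in two of the $S_B$. Averaging over $\pi$ and using Lemma 1 and Assumption 3, we obtain $\sum_B\mathbb ED_B\le3\delta^4n$.

Given $(\pi,W,S)$, apply Marton's coupling independently in each cluster to produce $Z'_B\sim p_B$ from $Z_B$. By the Cauchy–Schwarz inequality, the expected fraction of players with $Z_i\ne Z'_i$ is at most
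$$\frac1n\sum_B\mathbb E\sqrt{|B|D_B/2}\le\sqrt{3/2}\,\delta^2 .$$
Since $\mathbb B$ has diameter $2$,
$$\|Z-Z'\|_{\mathbb E}\le\tfrac52\delta,\qquad\|F(Z')-V\|_{\mathbb E}\le\tfrac{15}2\epsilon,\tag{11}$$
where the second bound uses (10).

*Step 4: removing the other clusters.* Given $(\pi,W,S,X^B,Z'_B)$, the coordinates of $Z'$ outside $B$ have law $\prod_{i\notin B}p_i$. The conditional mean of $F_B(Z')$ given these variables is therefore
$$\Psi_B=\mathbb E[F_B(Z')\mid\pi,W,Z'_B].$$
The same variables determine $V_B$. Jensen's inequality and (11) give
$$\|\Psi-V\|_{\mathbb E}\le\tfrac{15}2\epsilon.\tag{12}$$

*Step 5: removing the player's own cluster.* Given $W$, the profile $Z'$ has law $p$ and is independent of $\pi$. Take the orthogonal Hoeffding decomposition $F_i(Z')=\sum_{A\subset\mathcal V}F_{i,A}$ under $p$. Conditioning on a set of coordinates keeps exactly the terms indexed by its subsets. If $B(i)$ is the cluster of $i$, then
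$$\Psi_i-F_i^p(Z'_i)=\sum_{A\subset B(i),\ A\not\subset\{i\}}F_{i,A}.$$
A fixed set containing a player other than $i$ lies in $B(i)$ with probability at most $(r-1)/(n-1)\le r/n$. Also, $\sum_A\mathbb E|F_{i,A}|^2\le1$. Thus
$$\|\Psi-F^p(Z')\|_{\mathbb E}\le\sqrt{r/n}\le\epsilon.\tag{13}$$
By (11), $\|F^p(Z')-F^p(Z)\|_{\mathbb E}\le\frac52\epsilon$. Together with (12) and (13), this gives $\|V-F^p(Z)\|_{\mathbb E}\le11\epsilon$.

Finally, the restriction of $V-F^p(Z)$ to $B$ equals $F_B(X^B)-F^p_B(X^B)$. Applying (9) to each cluster and summing yields
$$\|F(X)-F^p(X)\|_{\mathbb E}=\|V-F^p(Z)\|_{\mathbb E}\le11\epsilon .$$
∎

### C. Proof of Lemma 3

Suppose first that $n\ge r/\epsilon^2$. The rules assigning a distribution on $\mathcal X^n$ to each $W\in\mathcal W^t$ form a compact convex set. For each $x$, the loss $\|F(x)-F^{Q_W}(x)\|_{\mathbb E}^2$ is continuous and convex in the rule. For every distribution of $x$, Lemma 2 supplies a rule with average loss at most $(11\epsilon)^2$. By the minimax theorem, one rule has loss at most $(11\epsilon)^2$ for every $x\in\mathcal X^n$.

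If $n<r/\epsilon^2$, then $t/n\ge\delta^{-2}$. Each player is missed with probability at most $e^{-t/n}\le\delta^2$. Let $Q_W$ be the point mass at the profile $\hat x$ that equals $x$ on polled players and $0$ elsewhere. Since $F^{Q_W}(\hat x)=F(\hat x)$, the error is at most $2L\|x-\hat x\|_{\mathbb E}\le2\epsilon$. ∎

### D. Proof of Lemma 4

We have $0\le-\ln p_i^y(a)\le\Lambda+\eta M$, so $g_i\in[0,1]$. Moreover, $\ln|Y|\le M\ln(|\mathcal T|+1)$, and $1/\zeta=O(\Lambda/\eta^3)$. These bounds give (6).

Fix $x\in\mathcal X^n$, and let $\nu_x$ be uniform on the pairs $(i,x_i)$. Write $f(y)=\frac Rn\sum_ig_i(x_i,y)$. Take $y\in\Sigma(x)$, of length $\ell$, so that $f(y)\le\min f+\eta^2/8$. The empty list has value at most $\Lambda$. Hence $\ell\eta^2/4\le\Lambda+\eta^2/8$, which implies $\ell<M$.

We may therefore append any test $\psi$ to $y$. By Hoeffding's lemma, this changes $f$ by
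$$-\frac\eta2\nu_x(\psi)+\frac1n\sum_i\ln\mathbb E_{a\sim p_i^y}e^{\eta\psi(i,a)/2}+\frac{\eta^2}4\le-\frac\eta2\big(\nu_x(\psi)-\nu^y(\psi)\big)+\frac{3\eta^2}8 .$$
The change is at least $-\eta^2/8$. Consequently,
$$\nu_x(\psi)-\nu^y(\psi)\le\eta\qquad\text{for all }\psi\in\mathcal T.\tag{14}$$

Let $\bar Q$ be the average of $Q_W$ over $W\sim\nu_x^{\otimes t}$. By Jensen's inequality and the accuracy of the poll, $\|F(x)-F^{\bar Q}(x)\|\le\epsilon'$.

Now change the laws of the $t$ entries of $W$ from $\nu_x$ to $\nu^y$, one at a time. Every vector $z$ satisfies $|z|\le2\max_{v\in\mathcal N}v^Tz$. So by (3) and (14), each change moves the mean of $F_i^{Q_W}(a)$ by at most $2\eta$, for every $(i,a)\in\mathcal W$. Thus
$$|F_i^{\bar Q}(a)-F_i^{Q^y}(a)|\le2t\eta=\epsilon,$$
and $\|F(x)-F^{Q^y}(x)\|\le\epsilon'+\epsilon$.

For general $x\in\Omega$, we have $\Sigma(x)=\Sigma([x])$, and (2) adds $4\epsilon$. Since $\nabla_1\hat J_i(\cdot,y)=F_i^{Q^y}$, the lemma follows. ∎

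### E. Proofs of Theorem 1 and Corollary 1

Apply the poll of Lemma 3 to the rounded actions. By (2), it has accuracy $15\epsilon$ on $\Omega$. Lemmas 3 and 4 give the leader. Its outer costs are averages of $\mu$-strongly convex functions. This proves Theorem 1.

On a path, take consecutive clusters of $r=\lceil b\delta^{-4}\rceil$ vertices, with the last one possibly shorter. At most $n/r$ links join different clusters, so Assumption 3 holds.

In a planar graph, deleting $O(n/\sqrt r)$ vertices leaves components of at most $r$ vertices [25]. Use these components and the deleted vertices as clusters. Then $O(\Delta n/\sqrt r)$ links join different clusters, so Assumption 3 holds with $r=O(\Delta^2b^2\delta^{-8})$. Substituting both values of $r$ into (5) proves Corollary 1. ∎

### F. Proofs of Theorem 2 and Corollary 2

Draw $s$ items independently and uniformly from a group of $2s$. By Hoeffding's inequality, the probability that some score mean changes by more than $\zeta/(2\log_2n)$ is at most
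$$2N\exp\Big(-\frac{s\zeta^2}{2(\log_2n)^2}\Big)\le\frac12 .$$
So a valid replacement exists, and exhaustive search finds one deterministically.

Replacements preserve the total weight $n$ and only move weight to higher levels. The total weight replaced at any one level is therefore at most $n$, and replacements occur at no more than $\log_2n$ levels. Hence the root knows the population mean of every score to within $\zeta/2$. This holds simultaneously for all sequences of leader decisions, so $y_k\in\Sigma(x_k)$ for every $k<T$.

Under Assumptions 1 and 2, the map $x\mapsto P_\Omega[x-\alpha(F(x)-\theta)]$ fixes $x^*=x^*(\theta)$ and has contraction factor at most $1-\mu^2/(2L^2)$. The leader and the rounding of types each perturb its direction by at most $\epsilon$. Thus
$$\|x_{k+1}-x^*\|\le\Big(1-\frac{\mu^2}{2L^2}\Big)\|x_k-x^*\|+2\alpha\epsilon .$$
Since $\|x_0-x^*\|\le1$, we get $\|x_T-x^*\|\le\epsilon/2+4\epsilon/\mu\le5\epsilon/\mu$.

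An upward message has fewer than $2s(1+\log_2n)$ items. Each takes $O(\ln n+d\ln(3/\epsilon))$ bits, and $s=O(c^3T(\ln n)^2)$. The downward message takes $O(cT)$ bits. This proves Theorem 2.

For Corollary 2, the implication $1\Rightarrow2$ is Corollary 1, the implication $2\Rightarrow3$ is Lemma 4, and $3\Rightarrow4$ is Theorem 2. Padding messages to a fixed length and applying Remark 1 gives $4\Rightarrow1$. Each step changes the accuracy and the size only polynomially. The same chain applies to planar graphs of bounded degree. ∎

## References

[1] K. Lu, H. Zhang, L. Wang. Aggregative games with bilevel structures: Distributed algorithms and convergence analysis. arXiv:2412.13776, 2024.

[2] F. Salehisadaghiani, L. Pavel. Distributed Nash equilibrium seeking: A gossip-based algorithm. Automatica, vol. 72, 2016.

[3] Z. Ren, C. Jiang, L. Wang, Y. Liu, K. Ding. Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022, 2026.

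[4] J. Koshal, A. Nedić, U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. Operations Research, vol. 64, 2016.

[5] G. Belgioioso, A. Nedić, S. Grammatico. Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks. IEEE Transactions on Automatic Control, vol. 66, 2021.

[6] R. Brumali, G. Carnevale, S. Martínez, G. Notarstefano. A distributed bilevel framework for the macroscopic optimization of multi-agent systems. arXiv:2604.11712, 2026.

[7] K. Mount, S. Reiter. The informational size of message spaces. Journal of Economic Theory, vol. 8, 1974.

[8] H. Abelson. Lower bounds on information transfer in distributed computations. Journal of the ACM, vol. 27, 1980.

[9] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

[10] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, vol. 3, 1987.

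[11] S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. Games and Economic Behavior, vol. 69, 2010.

[12] M. Szegedy. Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. Journal of Computer and System Sciences, vol. 47, 1993.

[13] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. ACM Transactions on Algorithms, vol. 6, 2010.

[14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[15] E. Blais, Y. Yoshida. A characterization of constant-sample testable properties. Random Structures & Algorithms, vol. 55, 2019.

[16] T. Fally, E. Ligon. Consumer demand with price aggregators and low-rank cross-price effects. Working paper, UC Berkeley, 2025.

[17] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, vol. 19, 2008.

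[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[19] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, vol. 32, 1986.

[20] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. IEEE Conference on Computational Complexity, 2009.

[21] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. ACM Transactions on Database Systems, vol. 38, 2013.

[22] T. Austin. Multi-variate correlation and mixtures of product measures. Kybernetika, vol. 56, 2020.

[23] A. Korman, S. Kutten, D. Peleg. Proof labeling schemes. Distributed Computing, vol. 22, 2010.

[24] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM, vol. 46, 1999.

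[25] R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. SIAM Journal on Computing, vol. 9, 1980.
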